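# A Short Proof of the Stability of Regularized Quasi-Variational Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** First, we give a short proof of the theorem of Lignola and Morgan on the simultaneous upper and lower stability of approximate solutions to parametric quasi-variational and linearized quasi-variational problems. Two of its assumptions, strict quasi-convexity and vanishing on the diagonal, together force the feasible set to be a single point. Then, so as not to rely on this degeneracy, we prove a sequential stability result which contains the published one and applies to nontrivial problems. It keeps the continuity, convex graph and Slater assumptions, and replaces the two assumptions above by a weak convexity condition and by an inclusion on the constraint map which the original proof uses without assuming it. An example shows that this inclusion cannot be omitted.

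*Keywords:* Quasi-variational problem, approximate solution, closed map, lower semicontinuous map, Slater condition

*Mathematics Subject Classification:* 49J40, 49K40, 47J20

## 1. Introduction

In a quasi-variational problem the constraint set moves with the unknown. Quasi-variational inequalities, implicit variational problems [10] and social Nash equilibrium problems are all of this kind.

Let $K$ be a nonempty closed convex subset of a real Banach space $U$ and let $T$ be a topological space of parameters. Let $f:T\times K\times K\to\mathbb R$, and let $S$ be a set-valued map from $T\times K$ to $K$ with nonempty values. The parametric problem and its linearized version are

$$(QVP)(t)\qquad \text{find } u\in S(t,u) \text{ such that } f(t,u,w)\le 0\quad\forall\, w\in S(t,u),$$

$$(LQVP)(t)\qquad \text{find } u\in S(t,u) \text{ such that } f(t,w,u)\ge 0\quad\forall\, w\in S(t,u).$$

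Their solution sets are upper stable under mild assumptions [5], [6], but they can fail to be lower stable even for very regular data [6, Example 3.9]. For this reason Lignola and Morgan [6] fix $r>0$ and study the approximate solutions

$$\mathcal Q_r(t)=\{u\in K:\ d(u,S(t,u))\le r\ \text{ and }\ f(t,u,w)\le r\ \ \forall\,w\in S(t,u)\},$$

$$\mathcal{LQ}_r(t)=\{u\in K:\ d(u,S(t,u))\le r\ \text{ and }\ -f(t,w,u)\le r\ \ \forall\,w\in S(t,u)\}.$$

Their main theorem [6, Corollaries 5.5 and 5.6] says that these maps are closed and lower semicontinuous under the continuity, convexity and Slater assumptions recalled in Section 2. Related work includes Morgan–Raucci [9] on approximate social Nash equilibria, Lignola–Morgan–Scalzo [8] on strict approximate solutions to vector problems, and Lignola–Morgan [7] on regularized MinSup problems. We know of no other proof of the theorem.

Our purpose is to prove it more simply. Two observations determine what has to be proved.

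- **As published, the theorem has a three-line proof.** With strict quasi-convexity understood as in the proofs of [6], its assumptions force $K$ to be a single point (Corollary 4.5).
- **The evident ways of removing this degeneracy make it false.** This happens if the assumption $f(t,u,u)=0$ is dropped, and also if "strictly" is read as "semistrictly" (Example 4.2). The reason is that the proof of [6, Proposition 5.2] uses an inclusion, called (S3) below, which does not follow from the convexity of the graph of $S$.

We therefore also prove a nondegenerate statement, Corollary 4.4, which contains the published one. It assumes (S3), allows $f$ to be nonzero on the diagonal, and weakens strict quasi-convexity enough to admit every convex function.

The proof uses no outside result. The two maps are treated as one. For closedness, a single identity replaces the lemma on sequences of convex sets that [6] takes from [4], as well as the separate treatment of interior and boundary points. For lower semicontinuity, we work directly with one segment, with no auxiliary map of strict solutions.

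The ingredients are classical. Moving towards a Slater point is a standard device of parametric optimization [3], [1], and it is also the idea of [6]. The identity is the one behind the line segment principle for convex sets [11, Theorem 6.1]. Lemma 2.1 is a form of Berge's maximum theorem [2].

Section 2 collects the assumptions, Section 3 deals with upper stability, and Section 4 with lower stability and the final statements.

## 2. Notations and assumptions

The set $K$ carries the norm topology and, as in [6], stability is sequential. A set-valued map $F$ with values in $K$ is called, with $x_n\to x$ an arbitrary convergent sequence,

- *lower semicontinuous* if every $y\in F(x)$ is the limit of points $y_n\in F(x_n)$, defined for large $n$;
- *closed* if $y_n\in F(x_n)$ and $y_n\to y$ imply $y\in F(x)$;
- *subcontinuous* if every sequence $y_n\in F(x_n)$ has a convergent subsequence.

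Since $K$ is a metric space, the versions defined by neighborhoods or nets imply these. Lower semicontinuity means that $F(x)\subseteq\liminf_n F(x_n)$, where $\liminf_n F(x_n)=\{y: d(y,F(x_n))\to0\}$ is a closed set.

Fix $r>0$ and put $\delta(t,u)=d(u,S(t,u))$. For $h:T\times K\times K\to\mathbb R$, let

$$\mathcal A_h(t)=\{u\in K:\ \delta(t,u)\le r\ \text{ and }\ h(t,u,w)\le r\ \ \forall\,w\in S(t,u)\}.$$

With $f^*(t,u,w)=-f(t,w,u)$, we have

$$\mathcal Q_r=\mathcal A_f,\qquad \mathcal{LQ}_r=\mathcal A_{f^*},$$

so it is enough to study $\mathcal A_h$. In terms of $h$, the assumptions of [6] are as follows.

- **(Ξ)** $h(t,u,u)=0$ for all $t\in T$ and $u\in K$.
- **(S1)** Each map $S(t,\cdot)$ has convex graph, that is, for $z,u\in K$ and $\lambda\in\,]0,1[$,
$$\lambda S(t,z)+(1-\lambda)S(t,u)\subseteq S(t,\lambda z+(1-\lambda)u).$$
- **(S2)** $S$ is lower semicontinuous, closed and subcontinuous on $T\times K$.
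- **(H1)** Each function $h(t,\cdot,\cdot)$ is strictly quasi-convex, that is, for distinct $x,y\in K\times K$ and $\lambda\in\,]0,1[$,
$$h(t,\lambda x+(1-\lambda)y)<\max\{h(t,x),h(t,y)\}.$$
- **(H2)** For every $v\in K$ and every sequence $t_n\to t$, there is a sequence $v_n\to v$ in $K$ such that $\limsup_n h(t_n,v_n,w_n)\le h(t,v,w)$ whenever $w_n\to w$ in $K$.
- **(H3)** For every $t$ there is $z\in K$ with $\delta(t,z)<r$ and $h(t,z,w)<r$ for all $w\in S(t,z)$.
- **(U1)** $h$ is lower semicontinuous on $T\times K\times K$.
- **(U2)** Each $h(\cdot,\cdot,w)$ is lower semicontinuous on $T\times K$; each $h(t,u,\cdot)$ is lower semicontinuous on the segments of $K$; and for every convergent sequence $(t_n,u_n)_n$ in $T\times K$ there is $m$ such that $\operatorname{int}\bigcap_{n\ge m}S(t_n,u_n)\neq\emptyset$.

Condition (Ξ) is a standing assumption in [6]. The others correspond to its numbering as follows.

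| | (S1) | (S2) | (H1) | (H2) | (H3) | (U1) | (U2) |
|---|---|---|---|---|---|---|---|
| Corollary 5.5, $h=f^*$ | i | ii | iii | iv | viii | – | v, vi, vii |
| Corollary 5.6, $h=f$ | i | ii | iii | v | vi | iv | – |

Strict quasi-convexity is not defined in [6]. Condition (H1) is the meaning used in the proof of Proposition 5.2 there, where the strict inequality is deduced from the two points being distinct. The weaker *semistrict* notion requires that inequality only when $h(t,x)\ne h(t,y)$.

For the nondegenerate statement we need two more conditions.

- **(S3)** For $t\in T$, $z,u\in K$ and $\lambda\in\,]0,1[$,
$$S(t,\lambda z+(1-\lambda)u)\subseteq\lambda S(t,z)+(1-\lambda)S(t,u).$$
- **(H1′)** If $x,y\in K\times K$, $h(t,x)<r$ and $h(t,y)\le r$, then $h(t,\lambda x+(1-\lambda)y)<r$ for all $\lambda\in\,]0,1[$.

Condition (S3) is the inclusion invoked in Step 1 of the proof of [6, Proposition 5.2]. Condition (H1′) follows from (H1). It also holds when each $h(t,\cdot,\cdot)$ is convex or, more generally, both quasi-convex and semistrictly quasi-convex.

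**Lemma 2.1.** *Under (S2), $(t_n,u_n)\to(t,u)$ implies $\delta(t_n,u_n)\to\delta(t,u)$.*

**Proof.** Each $w\in S(t,u)$ is a limit of points $w_n\in S(t_n,u_n)$, so $\limsup_n\delta(t_n,u_n)\le\|u-w\|$. Taking the infimum over $w$ gives $\limsup_n\delta(t_n,u_n)\le\delta(t,u)$.

Next, choose $y_n\in S(t_n,u_n)$ with $\|u_n-y_n\|\le\delta(t_n,u_n)+1/n$. Every subsequence of $(y_n)_n$ has a further subsequence converging to a point of $S(t,u)$. Hence $\liminf_n\delta(t_n,u_n)\ge\delta(t,u)$. $\square$

## 3. Upper stability of approximate solutions

**Proposition 3.1.** *Let (S2) hold, together with one of the following:*

*i) condition (U1);*

*ii) condition (U2) and the convexity of the values of $S$.*

*Then $\mathcal A_h$ is closed.*

**Proof.** Let $(t_n,u_n)\to(t,u)$ with $u_n\in\mathcal A_h(t_n)$, and write $S_n=S(t_n,u_n)$. By Lemma 2.1, $\delta(t,u)\le r$. Fix $w\in S(t,u)$ and choose $w_n\in S_n$ with $w_n\to w$. We must show that $h(t,u,w)\le r$.

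In case i), $h(t,u,w)\le\liminf_n h(t_n,u_n,w_n)\le r$.

In case ii), take $p\in\operatorname{int}\bigcap_{n\ge m}S_n$ and fix $\lambda\in\,]0,1[$. Then

$$\lambda p+(1-\lambda)w=\lambda\Big[p+\frac{1-\lambda}{\lambda}(w-w_n)\Big]+(1-\lambda)w_n .$$

The point in brackets tends to $p$, so it lies in $S_n$ for large $n$. By convexity, so does the left-hand side. Therefore

$$h(t,u,\lambda p+(1-\lambda)w)\le\liminf_n h(t_n,u_n,\lambda p+(1-\lambda)w)\le r.$$

Letting $\lambda\to0$, lower semicontinuity on the segment $[p,w]$ gives $h(t,u,w)\le r$. $\square$

## 4. Lower stability of approximate solutions

**Proposition 4.1.** *Under (S1), (S2), (S3), (H1′), (H2) and (H3), the map $\mathcal A_h$ is lower semicontinuous.*

**Proof.** Let $t_n\to t$ and $u\in\mathcal A_h(t)$, and let $z$ be given by (H3). Fix $\lambda\in\,]0,1[$ and put $v=\lambda z+(1-\lambda)u$.

By (S1), $\delta(t,v)\le\lambda\|z-p\|+(1-\lambda)\|u-q\|$ for all $p\in S(t,z)$ and $q\in S(t,u)$. By (S3), for every $w\in S(t,v)$ there are such $p,q$ with $(v,w)=\lambda(z,p)+(1-\lambda)(u,q)$, and we have $h(t,z,p)<r$ and $h(t,u,q)\le r$. Taking infima in the first inequality and applying (H1′) to this decomposition, we get

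$$\delta(t,v)<r\qquad\text{and}\qquad h(t,v,w)<r\quad\forall\,w\in S(t,v).\tag{1}$$

Let $v_n\to v$ be given by (H2). We claim that $v_n\in\mathcal A_h(t_n)$ for large $n$. By Lemma 2.1, $\delta(t_n,v_n)<r$ for large $n$. So, if the claim fails, there are $w_n\in S(t_n,v_n)$ with $h(t_n,v_n,w_n)>r$ for infinitely many $n$. By (S2), a subsequence of these points converges to some $w\in S(t,v)$. Putting $w_n=w$ at all other indices, (H2) gives $h(t,v,w)\ge r$, which contradicts (1).

Thus $v$ belongs to the closed set $\liminf_n\mathcal A_h(t_n)$. Letting $\lambda\to0$, so does $u$. $\square$

The next two examples are not needed for the proofs. They show that neither (S3) nor (S1) can be removed from Proposition 4.1.

**Example 4.2.** Let $U=\mathbb R$, $T=K=[0,1]$, $\varepsilon\in\{0,\frac1{10}\}$, and

$$S(t,u)=\big[\tfrac34u^2,\,1\big],\qquad h(t,u,w)=(1+t)\big(u-w+\varepsilon(u^2+w^2)\big).$$

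The map $S$ has convex graph and satisfies (S2). Its values contain $[\frac34,1]$, and $\delta\equiv0$. The function $h$ is continuous, so (H2), (U1) and (U2) hold. Since $h$ is decreasing in $w$,

$$\max_{w\in S(t,u)}h(t,u,w)=(1+t)g(u),\qquad g(u)=u-\tfrac34u^2+\varepsilon\big(u^2+\tfrac9{16}u^4\big).$$

Take $r=g(1)>0$. Then (H3) holds with $z=0$, and $1\in\mathcal A_h(0)$. On the other hand, $g'(1)=-\frac12+\frac{17}4\varepsilon<0$, so $g\ge r$ on some interval $[1-\eta,1]$ with $\eta>0$. For $t>0$ the set $\mathcal A_h(t)$ misses this interval. Hence $\mathcal A_h$ is not lower semicontinuous at $0$.

Taking $f=h$ or $f=h^*$ transfers the example to $\mathcal Q_r$ or to $\mathcal{LQ}_r$.

- For $\varepsilon=\frac1{10}$, the function $h(t,\cdot,\cdot)$ is strictly convex, so all the assumptions of [6] hold except (Ξ).
- For $\varepsilon=0$, it is linear and (Ξ) holds, so all the assumptions of [6] hold if "strictly" is read as "semistrictly".

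**Example 4.3.** Let $U=\mathbb R$, $T=[0,\frac12]$, $K=[-1,1]$, $S(t,u)=[-1,\frac34u^2-t]$, $h\equiv0$ and $r=\frac14$. All the assumptions of Proposition 4.1 hold except (S1); in (H3) take $z=-1$. Here $\delta(t,u)=\max\{0,\,u-\frac34u^2+t\}$. Therefore $1\in\mathcal A_h(0)$, while $\mathcal A_h(t)$ misses $[\frac13,1]$ for every $t>0$.

We now combine the two propositions, noting that (S1) with $z=u$ makes the values of $S$ convex.

**Corollary 4.4.** *Let $h=f$ (respectively $h=f^*$), and let (S1), (S2), (S3), (H1′), (H2) and (H3) hold. Then $\mathcal Q_r$ (respectively $\mathcal{LQ}_r$) is lower semicontinuous. If (U1) or (U2) also holds, this map is closed as well.*

This corollary covers nontrivial problems. For instance, (S1), (S2) and (S3) hold for moving sets $S(t,u)=C(t)+Lu\subseteq K$, where $L$ is a bounded linear operator and $C(t)$ is nonempty, compact, convex and Hausdorff continuous in $t$. The corollary also applies, for every $r>0$, to the data $T=K=[-1,1]$, $S\equiv K$, $f(t,u,w)=t(u-w)$ of [6, Example 3.9], whose exact solutions are not lower stable.

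Finally, here is the theorem of Lignola and Morgan with exactly its published assumptions.

**Corollary 4.5** ([6, Propositions 5.2 and 5.3, Corollaries 5.5 and 5.6]). *Let $h=f$ (respectively $h=f^*$), and let (Ξ), (S1), (S2), (H1), (H2) and (H3) hold. Then $\mathcal Q_r$ (respectively $\mathcal{LQ}_r$) is lower semicontinuous. If (U1) (respectively (U2)) also holds, this map is closed as well.*

**Proof.** If $u\neq v$ were points of $K$, then (H1) applied to $(u,u)$ and $(v,v)$ would give $0<0$, by (Ξ). So $K$ is a single point, $S\equiv K$, and $\mathcal A_h\equiv K$ by (Ξ). A constant single-valued map is lower semicontinuous and closed, both sequentially and in the sense of neighborhoods. $\square$

Since $S\equiv K$ satisfies (S3) and (H1) implies (H1′), all data admitted by Corollary 4.5 are also admitted by Corollary 4.4.
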